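\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How Many Entries Must Covary?\\
Lower Bounds for Model-Preserving Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one entry of the covariance matrix of a Gaussian graphical model is varied, other entries usually have to move with it if the graph is to stay valid. Existing covariation schemes try to keep these entries few. We ask how few they can be when the covariation may depend in any way on the matrix being perturbed. For typical sparse undirected graphs the answer is that almost all entries must move. For every $d\geq4$ there is a $c>0$ such that, for almost all $d$-regular graphs on $n$ vertices and a generic matrix in the model, every small model-preserving perturbation is either a change of units or alters all but at most $n^{2-c}$ of the covariances and all but at most $n^{2-c}$ of the correlations. The same holds for every bounded-degree expander of logarithmic girth and minimum degree three. It fails for decomposable graphs, for planar graphs and for a positive proportion of cubic graphs. As a consequence, on these expanders the marginal distribution of \emph{any} $2n^{1-c/2}$ variables determines all correlations of the model up to finitely many possibilities.
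\end{abstract}

\section{Introduction}
The parameters of a graphical model are estimated or elicited, and so they are never known exactly. A sensitivity analysis changes some of them and records what happens to the distribution. For Gaussian models it is customary to act directly on the covariance matrix \citep{Castillo2003,Gomez2007}. The conditional independences of the model are polynomial equations in the entries of this matrix, and changing a single entry tends to violate them. \citet{Goergen2020} proposed to restore the equations by a \emph{covariation}, which changes further entries at the same time. They called the resulting perturbations \emph{model-preserving}.

Each covaried entry is one that the user did not ask to change. For this reason \citet{Goergen2020} start from a total covariation, which rescales the whole matrix, and work towards partial, row-based and column-based schemes that touch fewer entries. \citet{Leonelli2026} has since characterized the entrywise multipliers that preserve one conditional independence statement or a decomposable model. He also determined when no covariation is needed: in an undirected graph, only for variances of simplicial vertices and covariances of adjacent simplicial vertices. The linear changes of variables that preserve an undirected model were found by \citet{Draisma2013}.

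The multipliers and changes of variables in these works are chosen once for the whole model. A user, however, holds one particular matrix and could tailor the covariation to it, for instance by solving the equations of the model numerically. How few entries could then be changed? One might hope that in a sparse graph a variation can be absorbed by nearby parameters, so that correlations between distant variables are left alone.

Here we show that this is typically impossible. Apart from changes of units, every small model-preserving perturbation of a generic matrix on a random regular graph of degree at least four alters a proportion $1-O(n^{-c})$ of all the entries. Thus no scheme, multiplicative or otherwise, can vary a correlation while touching appreciably fewer entries than total covariation does. We know of no earlier lower bound of this kind beyond the single-entry case mentioned above. We also give a counting criterion under which sparser covariations do exist.

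Our theorem can equally be read as an identifiability result: any $n^{2-c}$ correlations determine all the others up to finitely many possibilities. In the language of algebraic matroids \citep{Rosen2020}, it bounds the size of every proper flat. Identifiability from part of the covariance matrix is known for latent trees \citep{Choi2011}, for models with few hidden variables \citep{Chandrasekaran2012} and, in an electrical formulation, for certain planar networks observed on their boundary \citep{Curtis2000}. Closest to our setting is the work of \citet{Anandkumar2013} on graphs of large girth. They go further than we do in learning the graph from samples, but they assume correlation decay and need observed variables near each hidden one. For us the known entries are in arbitrary positions. They may avoid most of the graph and every pair of nearby vertices.

Two ingredients of the proof are borrowed. One is the use of quartets to isolate an edge of a tree \citep{Buneman1971,Choi2011}. The other is the tropical method, which bounds the rank of a Jacobian through leading monomials \citep{Draisma2008,Bernstein2017}. The new step is to build, from the traces of random walks, a degeneration of the model that is adapted to the known entries and in which every edge is isolated by four of them.

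\section{Gaussian Graphical Models and Their Perturbations}
We first fix a parametrization of the model and then define the quantity to be studied.

\subsection{Undirected Models}
Throughout, $\G=(V,E)$ is a connected simple graph with $n\geq2$ vertices, a \emph{pair} is a two-element subset of $V$, and logarithms are natural. The Gaussian graphical model of $\G$ \citep{Lauritzen1996} has the parameter set
\[
\A_\G=\{\Sigma\in\R^{V\times V}\text{ symmetric positive definite}\mid(\Sigma^{-1})_{ab}=0\text{ for all pairs }ab\notin E\}.
\]
A \emph{change of units} replaces $\Sigma$ by $T\Sigma T$, where $T$ is diagonal with positive diagonal entries. It preserves the model and all correlations $\rho_{ab}$. Total covariation by a factor $\delta$ is the case $T=\sqrt{\delta}\,I$.

For $x\in\R^E$ let $K(x)$ be the symmetric matrix with ones on the diagonal, entries $-x_e$ at the edges and zeros elsewhere. The set $\Theta$ on which $K(x)$ is positive definite is open and convex. Every $\Sigma\in\A_\G$ equals $TK(x)^{-1}T$ for a unique $T$ and a unique $x\in\Theta$, the vector of its partial correlations. Two matrices in the model have the same correlations exactly when they have the same $x$. A property holds for \emph{generic} $\Sigma$ if it holds whenever $x$ lies outside a closed subset of $\Theta$ of Lebesgue measure zero.

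We write $\sigma_{ab}(x)$ for the entries of $K(x)^{-1}$. For small $x$ the geometric series gives
\begin{equation}\label{eq:walks}
\sigma_{ab}(x)=\sum_{\pi}\prod_{e\in\pi}x_e,
\end{equation}
where $\pi$ runs over the walks from $a$ to $b$ and edges are counted with multiplicity. Since $\G$ is connected, none of these rational functions is identically zero.

\subsection{The Covariation Number}
A generic $\Sigma$ has no zero entry. Hence every nearby matrix is the entrywise product of $\Sigma$ with a multiplier close to the all-ones matrix. Once the multiplier may depend on $\Sigma$, there is no difference between additive and multiplicative perturbations, and we can simply count the positions that change.

\begin{definition}
The \emph{covariation number} $\kappa(\Sigma)$ of $\Sigma\in\A_\G$ is the least $k$ such that every neighbourhood of $\Sigma$ contains a matrix of $\A_\G$ whose correlations differ from those of $\Sigma$ in at least one and at most $k$ pairs.
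\end{definition}

A lower bound on $\kappa(\Sigma)$ applies to every continuous covariation scheme, whichever correlation the user chooses to vary. Counting correlations excludes changes of units. We count covariances in Corollary~\ref{cor:cov}.

\begin{example}\label{ex:path}
If $\G$ is the path $1-2-\dots-n$, then $\rho_{ab}$ is the product of the edge correlations between $a$ and $b$. Multiplying $\rho_{i,i+1}$ by $\delta$ and keeping the other edge correlations fixed alters $i(n-i)$ correlations. If $i>1$ and $\rho_{i-1,i}$ is divided by $\delta$ at the same time, then only the $n-1$ correlations involving $i$ are altered.
\end{example}

\section{Sparse Covariation}
In Example~\ref{ex:path} a neighbouring parameter absorbs the variation. A count of dimensions shows that this happens whenever some part of the graph has more parameters than can be seen from outside.

\begin{proposition}\label{prop:upper}
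For generic $\Sigma\in\A_\G$ we have $\kappa(\Sigma)\leq\binom n2-|E|+1$. Moreover, let $W\subset V$ and let $S$ be the set of vertices outside $W$ with a neighbour in $W$. If the number of edges meeting $W$ exceeds the number of non-adjacent pairs in $S$, then
\[
\kappa(\Sigma)\leq\binom n2-\binom{n-|W|}2.
\]
\end{proposition}

This is proved in Appendix~\ref{app:upper}. The next two examples show that it covers many familiar graphs.

\begin{example}\label{ex:local}
Let $W$ consist of one vertex that is simplicial or has degree two. Then $\kappa(\Sigma)\leq n-1$, and in particular this bound holds for all decomposable graphs. Next let $W$ be a triangle whose vertices have degree three. Six edges meet $W$ and $S$ contains at most three pairs, so $\kappa(\Sigma)\leq3n-6$.
\end{example}

\begin{example}\label{ex:planar}
The edges of a planar graph can be divided into $O(n/r)$ regions, each having at most $r$ vertices, of which $O(\sqrt r)$ are shared with other regions \citep{Frederickson1987}. Take $r=\lfloor\varepsilon n\rfloor$ and let $V\setminus W$ be the vertex set of a largest region, so that $n-|W|=\Omega(r)$. At least $|W|\geq(1-\varepsilon)n$ edges meet $W$, while $S$ contains $O(\varepsilon n)$ pairs. For a small absolute constant $\varepsilon$ the proposition applies. So on every large planar graph, grids included, some correlations can be varied while a fixed positive proportion of them stay unchanged.
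\end{example}

\section{Graphs Without Sparse Covariation}
The covariations above come from vertices of low degree, from short cycles and from small separators. We now consider graphs in which all three are under control.

\begin{definition}\label{def:expander}
Let $d\geq3$, $h>0$ and $\alpha>0$, and put $g=\alpha\log n$. A cycle is \emph{short} if its length is at most $g$. We call $\G$ a \emph{$(d,h,\alpha)$-expander} if
\begin{itemize}
\item[(E1)] all degrees lie between $3$ and $d$, and vertices on short cycles have degree at least $4$;
\item[(E2)] any two distinct short cycles are at distance greater than $g$;
\item[(E3)] at least $h|S|$ edges leave each set $S$ of at most $n/2$ vertices.
\end{itemize}
\end{definition}

Let $E_0$ be the set of edges on short cycles and let $\G_0=(V,E\setminus E_0)$. By (E2) every vertex meets either no edge or two edges of $E_0$. Hence $\G_0$ has minimum degree at least two, and it has no short cycle. If the girth of $\G$ exceeds $g$, then simply $\G_0=\G$.

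\subsection{Determining Sets of Entries}
Let $F$ be a set of pairs, to be thought of as the positions that a perturbation leaves unchanged. A \emph{square} of $F$ is a quadruple $(a_1,a_2,a_3,a_4)\in V^4$ with $a_1a_2,a_2a_3,a_3a_4,a_4a_1\in F$. Its \emph{cross-ratio} is
\begin{equation}\label{eq:cross}
q=\frac{\sigma_{a_2a_3}\,\sigma_{a_4a_1}}{\sigma_{a_1a_2}\,\sigma_{a_3a_4}}
 =\frac{\rho_{a_2a_3}\,\rho_{a_4a_1}}{\rho_{a_1a_2}\,\rho_{a_3a_4}}.
\end{equation}
It is unaffected by changes of units and so is a rational function of $x$.

\begin{definition}
The set $F$ is \emph{determining} if it has $|E|$ squares whose cross-ratios have a Jacobian determinant, with respect to $x$, that is not identically zero.
\end{definition}

\begin{lemma}\label{lem:finite}
For generic $\Sigma\in\A_\G$, consider all matrices in $\A_\G$ whose covariances, or whose correlations, agree with those of $\Sigma$ on some determining set. These matrices have only finitely many different correlation matrices.
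\end{lemma}

The proof is in Appendix~\ref{app:finite}. The next example shows why cross-ratios are useful.

\begin{example}\label{ex:quartet}
Suppose that $\G$ is a tree with an edge $uv$. Let $a_1,a_2$ lie in two different branches at $u$ and $a_3,a_4$ in two different branches at $v$, none of which contains $uv$. Correlations multiply along paths, so in \eqref{eq:cross} the four branches cancel and $q=\rho_{uv}^2$. Four entries thus fix the correlation of an edge, however far from it they are.
\end{example}

\subsection{Adapted Forests}
To imitate Example~\ref{ex:quartet} in a graph with cycles, we let the edges of a forest be much stronger than all other edges. Consider a forest in $\G_0$ with vertex set $V$. We call its components \emph{cells}, and we call the edges of $\G$ outside the forest \emph{links}. Every edge of $E_0$ is a link.

\begin{definition}\label{def:adapted}
The forest is \emph{adapted} to $F$ if
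\begin{itemize}
\item[(A1)] every cycle of $\G$ with at most six links is short;
\item[(A2)] for any four cells $C_1,\dots,C_4$, not necessarily distinct, $F$ has a square $(a_1,\dots,a_4)$ with $a_i\in C_i$ for all $i$.
\end{itemize}
\end{definition}

By (A1) the model looks like a tree across a few neighbouring cells, except on the short cycles. By (A2) the four entries needed for Example~\ref{ex:quartet} can always be found in $F$.

\begin{proposition}\label{prop:adapted}
If a $(d,h,\alpha)$-expander has a forest adapted to $F$, then $F$ is determining.
\end{proposition}

This is proved in Appendix~\ref{app:adapted}. The two conditions of Definition~\ref{def:adapted} pull in opposite directions. Cells of small diameter are good for (A1). But $F$ may contain no pair of nearby vertices, and then (A2) forces the cells to reach across the whole graph. The trace of a random walk is both thin and spread out, and cells grown around such traces can meet both demands.

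\begin{proposition}\label{prop:exists}
For all $d,h,\alpha$ there are $c>0$ and $n_0$ such that every $(d,h,\alpha)$-expander with $n\geq n_0$ vertices has, for every set $F$ of at least $n^{2-c}$ pairs, a forest adapted to $F$.
\end{proposition}

The construction is carried out in Appendix~\ref{app:exists}.

\subsection{The Lower Bound}
By Propositions~\ref{prop:adapted} and~\ref{prop:exists}, every set of at least $n^{2-c}$ pairs is determining. Lemma~\ref{lem:finite} then gives our main result.

\begin{theorem}\label{theo:main}
For all $d,h,\alpha$ there are $c>0$ and $n_0$ with the following property. Let $\G$ be a $(d,h,\alpha)$-expander with $n\geq n_0$ vertices and let $\Sigma\in\A_\G$ be generic. Then the matrices in $\A_\G$ whose covariances, or whose correlations, agree with those of $\Sigma$ in at least $n^{2-c}$ pairs have only finitely many different correlation matrices. Those sufficiently close to $\Sigma$ are obtained from $\Sigma$ by a change of units. In particular,
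\[
\binom n2-n^{2-c}\;<\;\kappa(\Sigma)\;\leq\;\binom n2-|E|+1.
\]
\end{theorem}

The second assertion holds because the correlation matrix of $\Sigma$ is isolated in a finite set, and the upper bound is Proposition~\ref{prop:upper}. The theorem also settles the question of how few entries of the covariance matrix itself can be changed.

\begin{corollary}\label{cor:cov}
In the setting of Theorem~\ref{theo:main}, with $n$ large, fix a position $(i,j)$. Among the sufficiently small model-preserving perturbations that alter $\sigma_{ij}$, the least number of altered entries on or above the diagonal is exactly $n$. Every such perturbation that alters at most $\binom n2-n^{2-c}$ of these entries is a change of units.
\end{corollary}

The last sentence is contained in the theorem. For the first, it then suffices to consider a change of units $T=\diag(t_a)$ with $t_it_j\neq1$, say with $t_i\neq1$. For each vertex $a$, either $t_it_a\neq1$ and $\sigma_{ia}$ is altered, or $t_a\neq1$ and $\sigma_{aa}$ is altered. This gives $n$ different entries, and rescaling the $i$th variable alone alters exactly $n$.

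\section{Illustrations}
We apply Theorem~\ref{theo:main} first to random graphs and then to models with hidden variables.

\subsection{Regular Graphs}
The Ramanujan graphs of \citet{Lubotzky1988} are expanders of logarithmic girth, so they are explicit examples for the theorem. Definition~\ref{def:expander} allows a few short cycles in order to cover typical graphs as well.

\begin{corollary}\label{cor:random}
For every $d\geq4$ there is a $c>0$ such that the conclusions of Theorem~\ref{theo:main} hold for a proportion of the $d$-regular graphs on $n$ labelled vertices that tends to one as $n\to\infty$. This is false for $d=3$.
\end{corollary}

To see this we use two properties that a uniformly random $d$-regular graph has with probability tending to one. It satisfies (E3) for some $h>0$ depending only on $d$ \citep{Bollobas1988}. Moreover, each of its balls of radius $\lfloor\frac15\log_{d-1}n\rfloor$ contains at most one cycle \citep[Lemma~2.1]{Lubetzky2010}. Two short cycles at distance at most $g$ lie in a ball of radius $3g/2$, so (E2) holds with $\alpha=1/(10\log d)$. For $d\geq4$ condition (E1) is automatic. In contrast, a random cubic graph contains a triangle with probability tending to $1-e^{-4/3}$ \citep{Bollobas1980}, and then $\kappa(\Sigma)\leq3n-6$ by Example~\ref{ex:local}.

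\subsection{Hidden Variables}
Suppose that only the variables in a set $B$ are observed. Nothing can be learnt about the units or signs of the other variables, so the best one can hope for is to determine the correlation matrix up to finitely many possibilities.

\begin{corollary}\label{cor:hidden}
In the setting of Theorem~\ref{theo:main}, let $B$ be any set of at least $2n^{1-c/2}$ vertices. Then the matrices $\tilde\Sigma\in\A_\G$ with $\tilde\Sigma_{B,B}=\Sigma_{B,B}$ have only finitely many different correlation matrices.
\end{corollary}

Indeed, $B$ contains at least $|B|^2/4\geq n^{2-c}$ pairs. For instance, $B$ may be a single ball that holds a vanishing proportion of the vertices. Its marginal distribution then locally identifies the partial correlation of every edge, including the edges farthest from the ball.

\section{Discussion}
For most regular undirected models, preserving the graph and leaving most of the covariance matrix alone are incompatible aims. Such models behave locally like error-correcting codes whose relative distance tends to one. The situation for Bayesian networks is different, since changing a coefficient on an edge into a sink alters only one row and column.

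Theorem~\ref{theo:main} concerns entries that stay exactly fixed. It says nothing about the size of the changes, many of which will be tiny, and Corollary~\ref{cor:hidden} likewise says nothing about sample sizes. For practice this suggests that covariations on these graphs should be compared by a divergence or a norm, because the number of altered entries hardly distinguishes them. Genericity cannot be dropped: at $\Sigma=I$ the correlation of any edge can be varied on its own. Nor can the finitely many distant exceptions, since reversing the sign of a variable alters only $n-1$ correlations.

Two questions remain open. We do not know whether sign reversals are the only distant exceptions. Furthermore, although the theorem determines $\kappa(\Sigma)$ asymptotically, our exponent $c$ is small, and the largest number of correlations that can stay fixed is only located between $|E|-1$ and $n^{2-c}$. We expect it to be linear in $n$ for random regular graphs of degree at least four.

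\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
For a set $F$ of pairs consider the analytic map $x\mapsto(\rho_{ab})_{ab\in F}$ on the connected open set $\Theta$. Its Jacobian attains its maximal rank outside a closed null set. If this rank is less than $|E|$, the constant rank theorem gives a curve through each generic $x$ on which the map is constant. Different points of the curve have different correlation matrices, so $\kappa(\Sigma)\leq\binom n2-|F|$. Any $F$ with $|E|-1$ pairs gives the first bound.

For the second let $F$ consist of all pairs in $B=V\setminus W$. With $K=\Sigma^{-1}$ we have
\[
(\Sigma_{B,B})^{-1}=K_{B,B}-K_{B,W}K_{W,W}^{-1}K_{W,B}.
\]
Off the diagonal this matrix vanishes except at edges inside $B$ and at pairs in $S$. By assumption there are fewer than $|E|$ such pairs. The correlations inside $B$ are smooth functions of the partial correlations of $\Sigma_{B,B}$ at these pairs, so the rank is again less than $|E|$.

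\subsection{Proof of Lemma~\ref{lem:finite}}\label{app:finite}
There are finitely many determining sets, so we may fix one, $F$. Let $U\subseteq\C^E$ be the Zariski open set on which $\det K(x)\neq0$ and $\sigma_{ab}(x)\neq0$ for all $ab\in F$. It is non-empty by \eqref{eq:walks}. The chosen cross-ratios define a morphism $q:U\to\C^E$, which is dominant because its Jacobian determinant is not identically zero. A dominant morphism between irreducible varieties of equal dimension has finite fibres over some non-empty Zariski open set $O$. The complement of $q^{-1}(O)$ is a proper algebraic subset of $\C^E$, so it meets $\Theta$ in a closed null set.

Let $\Sigma$ have parameter $x\in q^{-1}(O)$, and let $\tilde\Sigma\in\A_\G$ have parameter $\tilde x$. If the two matrices have the same covariances or the same correlations on $F$, then $\tilde x\in U$ and $q(\tilde x)=q(x)$ by \eqref{eq:cross}. This leaves finitely many possibilities for $\tilde x$.

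\subsection{Proof of Proposition~\ref{prop:adapted}}\label{app:adapted}
Call a walk \emph{light} if it is non-backtracking, crosses links at most three times and crosses edges of $E_0$ at most once.

\paragraph{Light walks are unique shortest paths.}
Let $\pi$ be light. If $\pi$ repeated a vertex, then, being non-backtracking, it would contain a cycle. This cycle would be short by (A1) and so would consist of at least three edges of $E_0$, which is impossible. Hence $\pi$ is a path.

Suppose that another path $\pi'$ with the same ends has no more links than $\pi$. The symmetric difference of their edge sets is non-empty, has even degrees and contains at most six links. It therefore splits into cycles, all of them short by (A1). So it has at least three edges, all of them links in $E_0$, and at most one of these belongs to $\pi$. Then $\pi'$ has more links than $\pi$, a contradiction.

Give each forest edge the length $\ell_e=1$ and each link the length $\ell_e=n$. A path has fewer than $n$ edges, so a path with more links is longer. Thus $\pi$ is the unique shortest walk between its ends $a$ and $b$. Substituting $x_e=t^{\ell_e}y_e$ in \eqref{eq:walks} gives
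\begin{equation}\label{eq:leading}
\sigma_{ab}(x)=t^{\ell(\pi)}\Bigl(\prod_{e\in\pi}y_e+t\,R_{ab}(t,y)\Bigr),
\end{equation}
where $\ell(\pi)$ is the length of $\pi$ and $R_{ab}$ is analytic near $t=0$, $y=(1,\dots,1)$.

\paragraph{A square for each edge.}
Fix an edge $e=uv$. We choose distinct edges $f_1,f_2\neq e$ at $u$ and distinct edges $f_3,f_4\neq e$ at $v$. If $e\in E_0$, we choose all four in $\G_0$. If $e\notin E_0$, we choose $f_1$ and $f_3$ in $\G_0$, and $f_2$ and $f_4$ arbitrarily. Both choices are possible because degrees are at least two in $\G_0$ and at least three in $\G$.

For each $i$, start a non-backtracking walk along $f_i$, from $u$ if $i\leq2$ and from $v$ otherwise. Continue it along edges of $\G_0$ until it has crossed its first link, which may be $f_i$ itself. This must happen, since a non-backtracking walk cannot stay in a finite forest forever. Let $C_i$ be the cell in which the walk then stands. By (A2) there is a square $(a_1,\dots,a_4)$ of $F$ with $a_i\in C_i$. Extend the $i$th walk to $a_i$ by the forest path in $C_i$ and call the result $\Lambda_i$. This walk is non-backtracking and crosses exactly one link, and only its first edge can lie in $E_0$.

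Writing $\Lambda_i^{-1}$ for the reversed walk, the four walks
\[
\Lambda_1^{-1}\Lambda_2,\qquad\Lambda_2^{-1}e\,\Lambda_3,\qquad\Lambda_3^{-1}\Lambda_4,\qquad\Lambda_4^{-1}e\,\Lambda_1
\]
are light by the choice of the $f_i$. We insert \eqref{eq:leading} for each of them into the cross-ratio \eqref{eq:cross} of this square, which we denote by $q_e$. Each $\Lambda_i$ occurs once in the numerator and once in the denominator. Hence $t^{-2\ell_e}q_e$ is analytic near $t=0$, $y=(1,\dots,1)$, and it equals $y_e^2$ at $t=0$.

\paragraph{The Jacobian.}
The Jacobian of $(t^{-2\ell_e}q_e)_{e\in E}$ with respect to $y$ equals $2I$ at $t=0$, $y=(1,\dots,1)$. It is therefore invertible for small $t>0$. For such $t$ it differs from the Jacobian of $(q_e)_{e\in E}$ with respect to $x$ only by invertible diagonal factors. So $F$ is determining.

\subsection{Proof of Proposition~\ref{prop:exists}}\label{app:exists}
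Throughout, $n$ is large in terms of $d,h,\alpha$, and implied constants depend only on these three numbers.

\paragraph{Random walks on $\G_0$.}
We first check that $\G_0$ is still an expander. Let $Z$ be the set of vertices on short cycles and let $m=\lfloor g/4\rfloor$. Since $\G_0$ has minimum degree at least two and no short cycle, each $z\in Z$ is the start of a path $\pi_z$ in $\G_0$ with $m$ edges.

These paths are pairwise vertex-disjoint. Otherwise two vertices $z\neq z'$ of $Z$ would be joined in $\G_0$ by a path with at most $g/2$ edges, and by (E2) they would lie on the same short cycle. That path and the shorter arc of the cycle between $z$ and $z'$ are edge-disjoint, so their union would split into short cycles. One of these would contain an edge of $\G_0$, which is impossible.

Let $|S|\leq n/2$ and let $b$ be the number of edges of $\G_0$ leaving $S$. For $z\in S\cap Z$ the path $\pi_z$ either lies in $S$ or contains such an edge, so $|S\cap Z|\leq|S|/m+b$. By (E3),
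\[
h|S|\leq b+2|S\cap Z|\leq3b+2|S|/m,
\]
and therefore $b\geq h|S|/4$ once $m\geq8/h$. In particular $\G_0$ is connected.

Let $P$ be the transition matrix of the walk that crosses each incident edge of $\G_0$ with probability $1/(2d)$ and otherwise stays where it is. This matrix is symmetric and doubly stochastic, and its eigenvalues are non-negative. Its conductance $\Phi$ is at least $h/(8d)$. Cheeger's inequality \citep[Chapter~13]{Levin2017} states that the spectral gap is at least $\Phi^2/2$. With $\gamma=h^2/(128d^2)$ we obtain
\begin{equation}\label{eq:mix}
|P^t(u,v)-1/n|\leq e^{-\gamma t}\qquad\text{for all }u,v\in V\text{ and }t\geq0.
\end{equation}

\paragraph{The construction.}
Define the constants
\[
\nu=\min\Bigl(1,\frac{\gamma\alpha}{12}\Bigr),\qquad
\eta=\min\Bigl(\frac{\alpha}{50},\frac{\nu}{48\log d}\Bigr),\qquad
c=\min\Bigl(\frac{\nu}{100},\frac{\gamma\eta}{10}\Bigr)
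\]
and the integers
\[
r=\lfloor\eta\log n\rfloor,\qquad M=\lceil\gamma^{-1}\log(2n)\rceil,\qquad s=\lceil5n^{4c}\log n\rceil,\qquad L=4sM.
\]
Then $L=O(n^{4c}\log^2n)$. By \eqref{eq:mix}, all entries of $P^M$ are at least $1/(2n)$, and all entries of $P^t$ are at most $2n^{-\nu}$ when $t>g/12$.

Let $N\subseteq V$ be a maximal set whose members are at pairwise distance greater than $2r$ in $\G_0$. Every vertex is then within distance $2r$ of $N$ in $\G_0$. From each $w\in N$ we run a walk $X_w(0)=w,X_w(1),\dots,X_w(L)$ with transition matrix $P$, independently for different $w$. We want to avoid the following events.
\begin{itemize}
\item A \emph{miss}, one for each $(w_1,\dots,w_4)\in N^4$: there is no square $(a_1,\dots,a_4)$ of $F$ such that $X_{w_i}$ visits $a_i$ for all $i$.
\item A \emph{collision}, one for each two distinct $w,w'\in N$: the walks $X_w$ and $X_{w'}$ visit a common vertex.
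\item A \emph{ring}, one for each $1\leq k\leq6$, distinct $w_1,\dots,w_k\in N$ and times $0\leq i_l,j_l\leq L$ with $\max_l|i_l-j_l|>g/12$: for all $l$ modulo $k$, the vertices $X_{w_l}(j_l)$ and $X_{w_{l+1}}(i_{l+1})$ are within distance $4r+1$ in $\G$.
\end{itemize}
We show that the probabilities of the events involving a given walk $X_w$ have sum $o(1)$, uniformly in $w$, $\G$ and $F$.

\paragraph{Misses.}
The number of squares of $F$ is the trace of the fourth power of its adjacency matrix. The largest eigenvalue of that matrix is at least $2|F|/n$, so there are at least $16n^{4-4c}$ squares. For $0\leq j<s$ consider the quadruple whose $i$th member is $X_{w_i}((4j+i)M)$. Its members are observed at times $M$ apart. So, given the history of all walks up to time $4jM$, it takes each value in $V^4$ with probability at least $(2n)^{-4}$, even if some of the $w_i$ coincide. It is therefore a square with conditional probability at least $n^{-4c}$. A miss thus has probability at most $(1-n^{-4c})^s\leq n^{-5}$, and all misses together contribute at most $1/n$.

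\paragraph{Collisions.}
By symmetry of $P$, the probability that $X_w(i)=X_{w'}(j)$ is $P^{i+j}(w,w')$. It is zero if $i+j\leq2r$. For $t>2r$,
\[
\sum_{w'\in N}P^t(w,w')=\sum_{z\in V}P^{t-r}(w,z)\sum_{w'\in N}P^r(z,w')\leq\frac1n+e^{-\gamma r},
\]
because at most one member of $N$ is within distance $r$ of $z$ in $\G_0$. The collisions involving $w$ therefore contribute $O(L^2(n^{-1}+n^{-\gamma\eta}))$. This is $o(1)$ since $8c<\min(1,\gamma\eta)$.

\paragraph{Rings.}
At the cost of a factor of at most six we may assume that $w_1=w$. Fix $k$ and the times, and put $t_l=|i_l-j_l|$. Let $J$ be the symmetric matrix with $J(u,v)=1$ if $u$ and $v$ are within distance $4r+1$ in $\G$, and $J(u,v)=0$ otherwise. Its row sums are at most $\beta=d^{4r+2}$, and $\beta^6=O(n^{\nu/2})$ by the choice of $\eta$. Let $Q_l(u,v)$ be the probability that $X_{w_l}(i_l)=u$ and $X_{w_l}(j_l)=v$. By independence the ring has probability
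\[
\tr(Q_1JQ_2J\cdots Q_kJ).
\]
Here $Q_l$ equals $D_lP^{t_l}$ or $P^{t_l}D_l$, where $D_l$ is the diagonal matrix that holds the distribution of $X_{w_l}$ at time $\min(i_l,j_l)$. As $P$ is doubly stochastic, the sum of $D_l$ over all starting points in $V$ is the identity. All matrices are entrywise non-negative, so the sum of these probabilities over $w_2,\dots,w_k$ is at most
\[
\tr(Q_1JP^{t_2}J\cdots P^{t_k}J).
\]
Since $\tr D_1=1$, this is a weighted average of the diagonal entries of a product, in some order, of $P^{t_1},\dots,P^{t_k}$ and $k$ copies of $J$. Some $t_l$ exceeds $g/12$, and that factor has all entries at most $2n^{-\nu}$. The other powers of $P$ have row and column sums one, and $J$ has row and column sums at most $\beta$. Hence every entry of the product is at most $2n^{-\nu}\beta^6$. Summing over $k$ and the times, the rings involving $w$ contribute $O(L^{12}n^{-\nu/2})$. This is $o(1)$ since $48c<\nu/2$.

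\paragraph{Avoiding all events.}
We use the Lov\'asz local lemma in the following form. Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that, for each event, the probabilities of all events sharing a variable with it, itself included, have sum at most $1/4$. Then with positive probability none of the events occurs. This is Lemma~5.1.1 of \citet{Alon2016} with each weight equal to twice the probability of its event. Each of our events involves at most six walks, so the hypothesis holds for large $n$. We fix walks with no miss, no collision and no ring.

\paragraph{The forest.}
The \emph{trace} of a walk is the subgraph formed by the vertices it visits and the edges it crosses. The traces are vertex-disjoint because there is no collision. Each trace is a tree. Otherwise, consider the first time $j$ at which the walk closes a cycle. It then crosses a new edge to a vertex that it visited at some time $i<j$. The closed walk between these times crosses that edge once, so it contains a cycle of $\G_0$. Hence $j-i>g$, which is a ring with $k=1$.

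Join each vertex outside the traces to a neighbour in $\G_0$ that is closer in $\G_0$ to their union. Together with the traces this gives a forest in $\G_0$ with vertex set $V$. Each cell contains exactly one trace, and each of its vertices is joined to that trace by a forest path with at most $2r$ edges. Condition (A2) holds because there is no miss.

It remains to verify (A1). Let $\Gamma$ be a cycle with at most six links. It has at least one link, and after all cells are contracted its links form a closed trail in a multigraph. This trail contains a cycle of the multigraph, possibly a loop or a pair of parallel edges, which passes through $k\leq6$ distinct cells. Joining its consecutive links by forest paths gives a cycle $\Gamma'$ of $\G$, all of whose links belong to $\Gamma$.

Let $X_{w_l}$ be the walk in the $l$th cell of $\Gamma'$. The vertices at which $\Gamma'$ enters and leaves this cell are within $2r$ forest edges of trace vertices $X_{w_l}(i_l)$ and $X_{w_l}(j_l)$, respectively. Thus $X_{w_l}(j_l)$ and $X_{w_{l+1}}(i_{l+1})$ are within distance $4r+1$ in $\G$ for all $l$. Since there is no ring, $|i_l-j_l|\leq g/12$ for all $l$. The traces are part of the forest, so $\Gamma'$ has at most $4r+g/12$ forest edges in each cell. Its length is therefore at most
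\[
6\,(4r+g/12+1)\leq0.98\,g+6\leq g.
\]
So $\Gamma'$ is short, and all its edges are links. Then $\Gamma'$ is contained in $\Gamma$, which forces $\Gamma=\Gamma'$. Hence $\Gamma$ is short and the forest is adapted to $F$.

\end{document}
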